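\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rem}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\title{\LARGE\bf Speed planning without convexity: a quasi-polynomial algorithm for semialgebraic submodular costs on paths and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discretized problem of choosing the speed of a vehicle along a given path so as to minimize a weighted sum of travel time and energy.
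Published methods that solve it globally and to high accuracy rely on exact convex relaxations, which require special vehicle models or conditions on the road.
We show that the order structure of the problem can replace convexity.
Suppose that the data are semialgebraic, that the lowest and highest speeds reachable in one step are non-decreasing in the current speed, and that the cost of each step is submodular.
Then a plan that is feasible and globally optimal up to a tolerance $\varepsilon$ can be computed deterministically in time $L^{O(\log^2 n)}$.
Here $n$ is the number of steps and $L$ is the bit length of the input, which includes $\varepsilon$ and an upper bound on the optimal cost.
The same bound holds for every sum of non-negative, lower semicontinuous, semialgebraic submodular functions of two variables over the edges of a tree.
The proof shows that the value functions of dynamic programming, after an exact treatment of each step and a penalization of the links between steps, are exponentially close to piecewise polynomials with quasi-polynomially many pieces.
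\end{abstract}

\section{Introduction}
\label{sec:intro}

A vehicle has to follow a given path, and its speed must be chosen so that a weighted sum of travel time and consumed energy is as small as possible.
We use the spatial discretization of Consolini, Laurini and Locatelli~\cite{CLL}, but we leave the vehicle model open.
The path is divided into $n$ steps of length $h$, and the notation is as follows:
\begin{itemize}
\item $w_i\in[0,\bar w]$ is half the squared speed at position $ih$;
\item $f_i$ is the tractive or braking force per unit mass on step $i$, and $f_i^-(w)$, $f_i^+(w)$ are its limits;
\item $\rho_i(w)$ is the resistance per unit mass, due to slope, rolling and drag;
\item $e_i(w,f)$ is the energy consumed per unit length, and $\lambda\geq0$ is its weight.
\end{itemize}
The problem is
\begin{equation}
\label{eq:speed}
\begin{aligned}
\min_{w,f}\quad & \sum_{i=0}^{n-1}h\lambda\, e_i(w_i,f_i)+\sum_{i=1}^{n-1}\frac{h}{\sqrt{2w_i}}\\
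\text{s. t.}\quad & w_{i+1}=w_i+h\,(f_i-\rho_i(w_i)) && i\in\{0,\ldots,n-1\},\\
& f_i^-(w_i)\leq f_i\leq f_i^+(w_i) && i\in\{0,\ldots,n-1\},\\
& \wmin_i\leq w_i\leq\wmax_i && i\in\{0,\ldots,n\}.
\end{aligned}
\end{equation}
The initial speed is prescribed by setting $\wmin_0=\wmax_0$, so the time term of the first step is constant and has been omitted. The final speed may be prescribed in the same way.
The forces can be eliminated by setting
\begin{gather*}
C_i(a)=a-h\rho_i(a),\qquad A_i^\pm(a)=C_i(a)+hf_i^\pm(a),\\
E_i(a,b)=e_i\left(a,\frac{b-C_i(a)}{h}\right).
\end{gather*}
The force constraints then read $A_i^-(w_i)\leq w_{i+1}\leq A_i^+(w_i)$.
A function $c$ is \emph{submodular} if $c(z\vee z')+c(z\wedge z')\leq c(z)+c(z')$, where $\vee$ and $\wedge$ are the component-wise maximum and minimum.
We make the following assumption.

\begin{assumption}
\label{ass:main}
The functions $A_i^\pm$ on $[0,\bar w]$ and $E_i$ on $[0,\bar w]^2$ are continuous and semialgebraic, and all data are described by rational numbers. The functions $A_i^\pm$ are non-decreasing and the functions $E_i$ are submodular.
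\end{assumption}

\begin{rem}
\label{rem:scope}
The functions $C_i$ and $A_i^\pm$ are non-decreasing whenever $\rho_i$ and $f_i^\pm$ are Lipschitz with constant $1/(2h)$. No restriction on the shape of the traction curve or on the slope is involved.
If $C_i$ is non-decreasing, then $E_i$ is submodular whenever $e_i$ is a convex function of $f$ plus an arbitrary function of $w$.
For smooth data, $E_i$ is submodular if $h\,\partial_w\partial_fe_i\leq C_i'\,\partial_f^2e_i$. Sums of such costs are also allowed.

The model of~\cite{CLL} has an affine resistance, a constant braking limit on each step, and
\[
f_i^+(w)=\min\left\{g\mu\cos\alpha_i,\frac{P_{\max}}{M\sqrt{2w}}\right\},\qquad e_i(w,f)=M\max\{\eta f,f\}.
\]
With rational coefficients, it satisfies Assumption~\ref{ass:main} on every road, provided that $h$ meets the step-size condition in~\cite[Assumption 2.1]{CLL}.
\end{rem}

\subsection{Literature review}

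\subsubsection{Speed planning}
For $\lambda=0$ and standard vehicle models, the use of the squared speed as a variable gives a convex problem~\cite{Ver}.
There are linear-time algorithms~\cite{CLMP}, and the optimal profile is the greatest element of a lattice~\cite{CLMM}.
For $\lambda>0$ the greatest feasible profile need not be optimal, and a limit on power makes the feasible region non-convex.
Exact convex relaxations have been found for particular models of cars and trains~\cite{ACLL,HD,LFW,Moe}.

The closest work is~\cite{CLL}. It shows that the feasible region of the model in Remark~\ref{rem:scope} is a lattice, and that this region can be replaced by its bounding box when the vehicle is able to accelerate and to decelerate at two reference speeds.
It also gives a dynamic programming method with $O(n^2)$ operations, whose accuracy is tied to $h$.
The authors close by asking whether their results extend to general force limits with bounded variability.
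Their relaxation uses the particular form of the cost as well as the lattice. We ask what can be obtained from the order structure only.

\subsubsection{Submodular and sparse non-convex optimization}
Topkis~\cite{Top} showed that minimizers of submodular functions depend monotonically on parameters.
Lipschitz submodular functions on a box can be minimized by discretization~\cite{ALS,Bach}. Like dynamic programming on a grid, this takes time polynomial in $1/\varepsilon$, hence exponential in the number of digits of accuracy.
General methods of real algebraic geometry~\cite{BPR} are polynomial in $\log(1/\varepsilon)$ but exponential in $n$.

On trees, efficient exact algorithms are known for non-convex problems whose value functions stay in a simple class.
Kolmogorov, Pock and Rol\'inek~\cite{KPR} treat piecewise linear costs coupled by total variation.
Del Pia and Khajavirad~\cite{DK} solve box-constrained quadratic programs on forests in strongly polynomial time. They also prove that minimizing a quartic is strongly NP-hard on a path.
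In our setting there is no such class, since algebraic degrees can be multiplied at every step.

Our proof uses several known ideas.
The description of minimizers as ordered orbits of twist maps comes from Aubry--Mather theory~\cite{AL}.
Repeated simplification of semialgebraic sets along an iteration is Yomdin's method~\cite{Yom}, and we need the polynomial bounds of Binyamini and Novikov~\cite{BN} for it.
The halving recursion is modeled on Gusfield's bound for parametric shortest paths~\cite{Gus}, and the passage from paths to trees follows~\cite{ST}.

\subsection{Statement of contribution}
Let $L$ be the bit length of the input, including the tolerance $\varepsilon$ and an upper bound on the optimal cost. The contributions are the following:
\begin{itemize}
\item a sum of non-negative, lower semicontinuous, semialgebraic submodular functions over the $n$ edges of a tree can be globally minimized, up to $\varepsilon$ in the cost and in the constraints, in time $L^{O(\log^2n)}$ (Theorem~\ref{thm:main});
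\item the value functions of a Lipschitz reformulation of this problem are exponentially close to piecewise polynomials with quasi-polynomially many pieces (Theorem~\ref{thm:size});
\item Problem~\eqref{eq:speed} is solved in the same sense and within the same time under Assumption~\ref{ass:main} (Corollary~\ref{cor:speed}). For semialgebraic data, this gives a global algorithm for the general force limits proposed in~\cite{CLL}, with general submodular energy costs and without conditions at reference speeds;
\item the same bound holds for box-constrained polynomial problems on forests that are submodular, or that have bilinear couplings and univariate terms of any degree (Corollary~\ref{cor:poly}).
\end{itemize}
To our knowledge, all earlier bounds for the general problem, even on a path, are exponential in $n$ or in $\log(1/\varepsilon)$.
Our bound shows that the problem is not NP-hard, unless all of NP can be solved in quasi-polynomial time.
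It is a complexity result: we do not obtain polynomial time, and we make no claim about practical running times.

\subsection{Outline of the paper}
Section~\ref{sec:lattice} states the general problem and reduces it to a Lipschitz one.
Section~\ref{sec:orbits} describes the optimal solutions along a path as an ordered family of orbits of invertible planar maps.
Section~\ref{sec:size} uses this description to bound the size of the value functions.
Section~\ref{sec:dp} gives the algorithm, Section~\ref{sec:appl} the applications, and Section~\ref{sec:concl} some open questions.
Three lemmas on semialgebraic sets are proved in Appendix~\ref{app}.

\section{Lattice structure and a Lipschitz reformulation}
\label{sec:lattice}

Throughout, $|\cdot|$ is the maximum norm, logarithms are in base $2$, and all constants implicit in $O(\cdot)$ are absolute.
An interval may be open, closed or half-open, and may be a single point.

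Consider a rooted tree with $n\geq2$ edges, and write each edge as $e=(u,v)$, with $u$ the parent of $v$.
Each edge carries a lower semicontinuous submodular function $c_e:[0,1]^2\to[0,+\infty]$. The value $+\infty$ expresses constraints.
The epigraph of $c_e$ is given by a Boolean combination of polynomial inequalities with integer coefficients, written densely.
The problem is
\begin{equation}
\label{eq:tree}
\OPT=\min_{x\in[0,1]^{n+1}}\ \sum_{e=(u,v)}c_e(x_u,x_v).
\end{equation}
The input also contains a positive integer $U$ and a rational $\varepsilon\in(0,1)$. Its total bit length is $L$.

The feasible region may consist of one irrational point. Hence, as in weak optimization over convex sets~\cite{GLS}, we allow a tolerance in the constraints. Let
\[
c_e^\varepsilon(z)=\min\{c_e(z')\mid z'\in[0,1]^2,\ |z'-z|\leq\varepsilon\}.
\]

\begin{thrm}
\label{thm:main}
There is a deterministic algorithm that, in $L^{O(\log^2n)}$ bit operations, either correctly reports that $\OPT>U$ or returns a rational point $x\in[0,1]^{n+1}$ such that
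\[
\sum_{e=(u,v)}c_e^\varepsilon(x_u,x_v)\leq\min\{\OPT,U\}+\varepsilon.
\]
\end{thrm}

\begin{rem}
Without submodularity this task is NP-hard on a path. The constraints $x_k-x_{k-1}\in\{0,a_k\}$, with fixed endpoints, encode a rescaled subset sum problem, and a tolerance of polynomial bit length decides it.
\end{rem}

The proof of Theorem~\ref{thm:main} is completed in Section~\ref{sec:dp}. We start from a standard fact~\cite{Top}.

\begin{lem}
\label{lem:partial}
If $G(z,u)$ is submodular on a product of intervals and $g(z)=\min_uG(z,u)$ is attained for every $z$, then $g$ is submodular.
\end{lem}
\begin{proof}
Let $u,u'$ be minimizers for $z,z'$. Then
\[
g(z\vee z')+g(z\wedge z')\leq G(z\vee z',u\vee u')+G(z\wedge z',u\wedge u')\leq g(z)+g(z').\qedhere
\]
\end{proof}

A semialgebraic set has \emph{complexity} at most $\kappa$ if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $\kappa$. The complexity of a function is that of its graph.
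We use quantifier elimination in the following form~\cite[Chapters 11 and 14]{BPR}.
\begin{quote}
(QE) A prenex first-order formula with a bounded number of real variables, whose polynomials have degrees summing to $\kappa\geq2$, defines a set of complexity $\kappa^{O(1)}$. If the coefficients are rational, the quantifiers can be eliminated, and sentences decided, in time polynomial in the length of the formula.
\end{quote}

By (QE) we can check whether $\min c_e\leq U$ for every $e$. If this fails, then $\OPT>U$, so assume that it holds.
Set $\Lambda=\lceil(U+1)/\varepsilon\rceil$ and
\[
\hat c_e(z)=\min_{z'\in[0,1]^2}\bigl\{c_e(z')+\Lambda\|z-z'\|_1\bigr\},\qquad z\in\R^2.
\]
Let $\pi$ be the projection of $\R$ onto $[0,1]$.

\begin{lem}
\label{lem:lip}
The function $\hat c_e$ is submodular, is $\Lambda$-Lipschitz in each variable, and has complexity $L^{O(1)}$. On $[0,1]^2$ it satisfies $0\leq\hat c_e\leq\min\{c_e,3\Lambda\}$, and on $\R^2$
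\begin{equation}
\label{eq:outside}
\hat c_e(a,b)=\hat c_e(\pi a,\pi b)+\Lambda|a-\pi a|+\Lambda|b-\pi b|.
\end{equation}
If $z\in[0,1]^2$ and $\hat c_e(z)\leq U+1$, then $c_e^\varepsilon(z)\leq\hat c_e(z)$.
\end{lem}
\begin{proof}
A convex function of the difference of two variables is submodular, so Lemma~\ref{lem:partial} applies.
The complexity bound follows from (QE).
The Lipschitz property, the bounds and~\eqref{eq:outside} are immediate from the definition, since $\min c_e\leq U\leq\Lambda$.
If $\hat c_e(z)\leq U+1$, a minimizer $z'$ satisfies $|z-z'|\leq(U+1)/\Lambda\leq\varepsilon$, which gives the last claim.
\end{proof}

It is therefore enough to minimize $\hat c(x)=\sum_e\hat c_e(x_u,x_v)$ over $[0,1]^{n+1}$.
For $e=(u,v)$, let $\ch(e)$ be the set of edges from $v$ to its children. Let $n_e$ be the number of edges below $e$, counting $e$ itself.
The \emph{value functions} are
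\begin{equation}
\label{eq:bellman}
V_e(a)=\min_{b\in[0,1]}\Bigl\{\hat c_e(a,b)+\sum_{f\in\ch(e)}V_f(b)\Bigr\},\qquad a\in[0,1].
\end{equation}
Each $V_e$ is $\Lambda$-Lipschitz, and $0\leq V_e\leq3\Lambda n_e$.

\section{Properties of optimal solutions along a path}
\label{sec:orbits}

Fix $\delta\in(0,1/n]$ and an integer $r\geq L$, which will be chosen in~\eqref{eq:r}.
By a \emph{piecewise polynomial with $N$ pieces} we mean a function whose domain is partitioned into $N$ intervals, on each of which it is a polynomial of degree less than $r$. Continuity is not required.

A quantity is \emph{moderate} if its absolute value is at most $2^{(L+\log(1/\delta))^{O(1)}}$. This bound may not depend on $r$ or on any number of pieces.

Consider a downward path of $\ell\leq n$ edges, with costs $\hat c_1,\ldots,\hat c_\ell$.
Let $\varphi_1,\ldots,\varphi_\ell:[0,1]\to[0,3n\Lambda]$ be $n\Lambda$-Lipschitz functions. They will represent the subtrees that hang from the path.
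Assume that $\varphi_k$ is uniformly within $\delta_k\leq1$ of a piecewise polynomial $\psi_k$ with $Q_k$ pieces.
We want to approximate
\begin{equation}
\label{eq:V}
V(t)=\min\Bigl\{\sum_{k=1}^\ell\bigl[\hat c_k(x_{k-1},x_k)+\varphi_k(x_k)\bigr]\ \Big|\ x\in[0,1]^{\ell+1},\ x_0=t\Bigr\}.
\end{equation}
The constructions in this section and the next one serve only for the analysis. The algorithm does not compute them.

\subsection{Smoothing}
Let $s=\delta/(10n^2\Lambda^2)$. We apply the regularization of Lasry and Lions~\cite{LL}:
\[
c_k^\downarrow(z)=\min_{u\in\R^2}\Bigl\{\hat c_k(u)+\frac{\|z-u\|_2^2}{4s}\Bigr\},\qquad
\tilde c_k(z)=\max_{u\in\R^2}\Bigl\{c_k^\downarrow(u)-\frac{\|z-u\|_2^2}{2s}\Bigr\}.
\]

\begin{lem}
\label{lem:smooth}
The function $\tilde c_k$ is submodular and $\Lambda$-Lipschitz in each variable, and $|\tilde c_k-\hat c_k|\leq2\Lambda^2s$. It is differentiable, with a gradient that is $1/s$-Lipschitz in the Euclidean norm. Both $\tilde c_k$ and its gradient have complexity $L^{O(1)}$.
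\end{lem}
\begin{proof}
Both operations preserve the Lipschitz bounds. The Euclidean Lipschitz constant is at most $\sqrt2\Lambda$, so
\[
\hat c_k-2\Lambda^2s\leq c_k^\downarrow\leq\hat c_k,\qquad c_k^\downarrow\leq\tilde c_k\leq c_k^\downarrow+\Lambda^2s.
\]
The function $\tilde c_k+\|\cdot\|_2^2/(2s)$ is convex, being a maximum of affine functions. Likewise, $c_k^\downarrow-\|\cdot\|_2^2/(4s)$ is concave. Therefore
\[
\tilde c_k(z)-\frac{\|z\|_2^2}{2s}=\max_u\Bigl\{c_k^\downarrow(u)-\frac{\|u\|_2^2}{4s}-\frac{\|2z-u\|_2^2}{4s}\Bigr\}
\]
is concave, as a partial maximum of a jointly concave function. These two one-sided bounds imply that $\tilde c_k$ has a $1/s$-Lipschitz gradient.

By Lemma~\ref{lem:partial}, $c_k^\downarrow$ is submodular.
A real function $g$ of two variables is submodular if and only if $g^\flat(a,b)=-g(a,-b)$ is submodular. Since
\[
\tilde c_k^{\,\flat}(z)=\min_u\bigl\{(c_k^\downarrow)^\flat(u)+\|z-u\|_2^2/(2s)\bigr\},
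\]
Lemma~\ref{lem:partial} shows that $\tilde c_k$ is submodular as well. The complexity bounds follow from (QE).
\end{proof}

Next, let $\tilde\varphi_k:\R\to\R$ be obtained by averaging $\psi_k\circ\pi$ twice over the window $[-s,s]$.
Since $|\psi_k|\leq4n\Lambda$, this function is differentiable, and its derivative is bounded by $4n\Lambda/s$ and is $4n\Lambda/s^2$-Lipschitz.
Moreover,
\[
|\tilde\varphi_k-\varphi_k\circ\pi|\leq\delta_k+2n\Lambda s.
\]
Each of the at most $Q_k+1$ breakpoints of $\psi_k\circ\pi$ gives three breakpoints of $\tilde\varphi_k$. Thus $\tilde\varphi_k$ is a polynomial of degree at most $r+1$ on each of at most $3Q_k+4\leq7Q_k$ non-degenerate intervals.
Define
\begin{gather*}
g_k(a,b)=\tilde c_k(a,b)+\frac s2(b-a)^2+\tilde\varphi_k(b),\\
\bar V(t)=\min\Bigl\{\sum_{k=1}^\ell g_k(x_{k-1},x_k)\ \Big|\ x\in\R^{\ell+1},\ x_0=t\Bigr\},\qquad t\in[0,1].
\end{gather*}

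\begin{lem}
\label{lem:order}
We have $|\bar V-V|\leq\delta/2+\sum_k\delta_k$. One can choose a minimizer $x(t)$ for each $\bar V(t)$ so that every coordinate $x_k(t)$ is non-decreasing in $t$ and $|x(t)|\leq2n+2$.
\end{lem}
\begin{proof}
Write $\Phi$ for the objective in~\eqref{eq:V} and $\bar\Phi$ for the objective defining $\bar V$, and let $\delta'=\delta/2+\sum_k\delta_k$.
We have $\ell(2\Lambda^2s+2n\Lambda s+s/2)\leq\delta/2$. Hence $\bar\Phi\leq\Phi+\delta'$ on $[0,1]^{\ell+1}$, while~\eqref{eq:outside} gives
\[
\bar\Phi(x)\geq\Phi(\pi x)+\Lambda\sum_{k}|x_k-\pi x_k|-\delta'\qquad\text{on }\R^{\ell+1}.
\]
So the minimum is attained and $|\bar V-V|\leq\delta'$. Every minimizer satisfies $|x-\pi x|\leq2\delta'\leq2n+1$.

The function $\bar\Phi$ is submodular. Its minimizers with $x_0=t$ therefore form a compact lattice; let $x(t)$ be the least element.
For $t<t'$, the points $x(t)\wedge x(t')$ and $x(t)\vee x(t')$ start at $t$ and $t'$, and their costs sum to at most $\bar V(t)+\bar V(t')$.
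Thus the first of them is a minimizer for $t$, and $x(t)\leq x(t)\wedge x(t')\leq x(t')$.
\end{proof}

\subsection{Optimal solutions as orbits}
Define $F_k(x,p)=(x',p')$ by the equations
\begin{equation}
\label{eq:twist}
p=-\partial_1g_k(x,x'),\qquad p'=\partial_2g_k(x,x').
\end{equation}

\begin{lem}
\label{lem:twist}
Equations~\eqref{eq:twist} define a bijection $F_k$ of $\R^2$. Both $F_k$ and $F_k^{-1}$ have a moderate Lipschitz constant and a moderate value at the origin.
\end{lem}
\begin{proof}
The gradient of $g_k$ has a moderate Lipschitz constant $K_0$.
Since $\tilde c_k$ is submodular, the continuous function $x'\mapsto-\partial_1g_k(x,x')$ increases with slope at least $s$.
The first equation therefore has a unique solution $x'$, which is Lipschitz in $(x,p)$ with constant $(1+K_0)/s$. The second equation then gives $p'$.
In the same way, $x\mapsto\partial_2g_k(x,x')$ decreases with slope at most $-s$, and this gives the inverse map.
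Finally, $F_k$ sends the moderate point $(0,-\partial_1g_k(0,0))$ to the moderate point $(0,\partial_2g_k(0,0))$.
\end{proof}

An \emph{orbit} is a sequence of states $z_k=(x_k,p_k)$, $0\leq k\leq\ell$, with $z_k=F_k(z_{k-1})$. It is determined by any one of its states.
For $i<j$, its \emph{record} on the block $[i,j]$ is
\[
\Bigl(z_i,\ z_j,\ \sum_{k=i+1}^jg_k(x_{k-1},x_k)\Bigr)\in\R^5.
\]
Let $\Gamma_{ij}$ be the set of the records on $[i,j]$ of all orbits.

The minimizer $x(t)$ satisfies $\partial_2g_k(x_{k-1},x_k)+\partial_1g_{k+1}(x_k,x_{k+1})=0$ for $0<k<\ell$.
Hence it is the sequence of first coordinates of an orbit $z(t)$. We denote the records of this orbit by $y_{ij}(t)$.

\begin{lem}
\label{lem:K}
There are moderate numbers $R\geq\Lambda$ and $K\geq1$ with the following properties.
First, $|y_{ij}(t)|\leq R-1$ for all $i,j,t$.
Second, if $i\leq m\leq j$ and two orbits satisfy $|z_m|,|z'_m|\leq R+1$, then their records on $[i,j]$ differ by at most $K|z_m-z'_m|$.
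\end{lem}
\begin{proof}
Each $g_k$ and its gradient are moderate on a square of moderate size. Together with Lemma~\ref{lem:order}, this gives $R$.
Every state is obtained from $z_m$ by at most $n$ of the maps $F_k^{\pm1}$. By Lemma~\ref{lem:twist}, for $|z_m|\leq R+1$ it is moderate and depends on $z_m$ with a moderate Lipschitz constant. The same then holds for the cost.
\end{proof}

We take $R$ and $K$ to be powers of $2$ whose exponents are fixed polynomials in $L+\lceil\log(1/\delta)\rceil$, so that they are the same for all paths.
Set $H=\lfloor\log n\rfloor+2$, and let $r$ be the least integer such that
\begin{equation}
\label{eq:r}
r\geq L,\qquad (7K)^{H+1}R\,2^{-r}\leq\delta/2.
\end{equation}
Since $R$ and $K$ do not depend on $r$, this choice is not circular, and $r=(L+\log(1/\delta))^{O(1)}$.

\section{The size of the value functions}
\label{sec:size}

We will cover the records $y_{ij}(t)$ by sets of low complexity, using a separate family of sets on each interval of a partition of the values of $t$.
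When two adjacent blocks are joined, both the number of intervals and the number of sets might be squared. Two facts prevent this.
The common state $(x_m,p_m)$ is planar, so above a suitable range of $x_m$ the sets can be paired by scanning the single coordinate $p_m$.
Moreover, $x_m(t)$ is monotone, so a range of $x_m$ is an interval of $t$, and the sizes of partitions into intervals add under common refinement.

\subsection{Three lemmas on semialgebraic sets}
The following lemmas are proved in Appendix~\ref{app}. In all of them $\kappa\geq2$. A point is \emph{within $\theta$} of a set if it is at distance at most $\theta$ from some point of the set.

\begin{lem}
\label{lem:simplify}
Let $X\subset[-R,R]^5$ have complexity at most $\kappa$. There are $(\kappa r)^{O(1)}$ sets, each of complexity $r^{O(1)}$ independently of $\kappa$, whose union $X'$ has the following property: each point of either of $X,X'$ is within $R2^{-r}$ of the other set.
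\end{lem}

\begin{lem}
\label{lem:overlay}
Let $\mathcal P$ and $\mathcal P'$ be families of at most $\Delta$ subsets of $\R^2$, each of complexity at most $\kappa$.
Then $\R$ has a partition into $(\Delta\kappa)^{O(1)}$ intervals with the following property. For each interval $I$ there are at most $4\Delta\kappa+1$ pairs $(P,P')\in\mathcal P\times\mathcal P'$ whose intersections $P\cap P'$ cover
$(I\times\R)\cap\bigcup\mathcal P\cap\bigcup\mathcal P'$.
\end{lem}

\begin{lem}
\label{lem:univariate}
Let $J\subset[0,1]$ be an interval, let $G:J\to[-R,R]$ have complexity at most $\kappa$, and let $W:J\to\R$ be $R$-Lipschitz with $|W-G|\leq\theta$. Then $W$ is uniformly within $\theta+R2^{-r}$ of a piecewise polynomial with $(\kappa r)^{O(1)}$ pieces.
\end{lem}

\subsection{Joining two blocks}
Let $\mathcal C=[-R,R]^5$. Call a subset of $\mathcal C$ \emph{simple} if it has complexity at most $r^{c_0}$.
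The absolute constant $c_0$ is chosen so large that the sets produced by Lemma~\ref{lem:simplify}, intersected with $\mathcal C$, and the sets in Lemma~\ref{lem:base} below are simple.

A \emph{$(B,\Delta,\theta)$-cover} of the block $[i,j]$ consists of a partition of $[0,1]$ into at most $B$ intervals and, for each interval $J$, a family $\Y_J$ of at most $\Delta$ simple sets, such that:
\begin{itemize}
\item[(a)] every point of $\bigcup\Y_J$ is within $\theta$ of $\Gamma_{ij}$;
\item[(b)] for every $t\in J$, the record $y_{ij}(t)$ is within $\theta$ of $\bigcup\Y_J$.
\end{itemize}
A cover remains a cover when its parameters are increased.

\begin{lem}
\label{lem:base}
The block $[k-1,k]$ has a $(7Q_k,1,0)$-cover.
\end{lem}
\begin{proof}
For each of the intervals $I$ on which $\tilde\varphi_k$ is a polynomial, the set $J=\{t\mid x_k(t)\in I\}$ is an interval by Lemma~\ref{lem:order}. Assign to it the single set
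\[
\mathcal C\cap\bigl\{\bigl(a,-\partial_1g_k(a,b),\,b,\,\partial_2g_k(a,b),\,g_k(a,b)\bigr)\ \big|\ a\in\R,\ b\in I\bigr\}.
\]
It lies in $\Gamma_{k-1,k}$ and contains $y_{k-1,k}(t)$ for all $t\in J$. Its complexity is $r^{O(1)}$ by Lemma~\ref{lem:smooth} and (QE).
\end{proof}

\begin{prop}
\label{prop:merge}
Suppose that $[i,m]$ has a $(B',\Delta,\theta)$-cover and $[m,j]$ has a $(B'',\Delta,\theta)$-cover, where $R2^{-r}\leq\theta\leq1/(7K)$. Then $[i,j]$ has a cover with parameters
\[
\bigl((B'+B'')(\Delta r)^{O(1)},\quad \Delta\,r^{O(1)},\quad 7K\theta\bigr).
\]
\end{prop}
\begin{proof}
The common refinement of the two partitions has at most $B'+B''$ intervals. Fix one of them, $J$, and let $\Y$ and $\Z$ be the corresponding families for $[i,m]$ and $[m,j]$.

We first record an estimate. Let $(z,\zeta,S)\in\bigcup\Y$ and $(\zeta',z',S')\in\bigcup\Z$. Let $\omega\in\R^2$ satisfy
\begin{equation}
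\label{eq:omega}
|\omega|\leq R,\qquad|\zeta-\omega|\leq\theta,\qquad|\zeta'-\omega|\leq\theta,
\end{equation}
and consider the orbit $\mathcal O$ whose $m$-th state is $\omega$.
By (a), the point $(z,\zeta,S)$ is within $\theta$ of the record of an orbit. The $m$-th state of that orbit is within $2\theta$ of $\omega$.
By Lemma~\ref{lem:K}, $(z,\zeta,S)$ is then within $\theta+2K\theta\leq3K\theta$ of the record of $\mathcal O$ on $[i,m]$.
The same holds for $(\zeta',z',S')$ on $[m,j]$. Consequently,
\begin{equation}
\label{eq:glue}
(z,z',S+S')\ \text{ is within }6K\theta\text{ of the record of }\mathcal O\text{ on }[i,j].
\end{equation}

Now we select the pairs. For $Y\in\Y$, let $P(Y)\subset\R^2$ be the set of points within $\theta$ of $\{\zeta\mid(z,\zeta,S)\in Y\}$. For $Z\in\Z$, define $P'(Z)$ in the same way from the components $\zeta'$.
These sets have complexity $r^{O(1)}$. By (b), for each $t\in J$ the state $z_m(t)$ belongs to some $P(Y)$ and to some $P'(Z)$.

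Apply Lemma~\ref{lem:overlay} to these two families. It gives $(\Delta r)^{O(1)}$ intervals $I$, each with a list of $\Delta r^{O(1)}$ pairs $(Y,Z)$.
Since $x_m(t)$ is non-decreasing, the sets
\[
J_I=\{t\in J\mid x_m(t)\in I\}
\]
are intervals. They form the new partition of $J$. To $J_I$ we assign, for each pair in the list of $I$, the set
\[
Y\circ Z=\mathcal C\cap\bigl\{(z,z',S+S')\ \big|\ (z,\zeta,S)\in Y,\ (\zeta',z',S')\in Z,\ |\zeta-\zeta'|\leq2\theta\bigr\}.
\]

These sets satisfy (a) with error $6K\theta$: apply~\eqref{eq:glue} with $\omega=(\zeta+\zeta')/2$.
To check (b), let $t\in J_I$. Some listed pair has $z_m(t)\in P(Y)\cap P'(Z)$. Hence there are points of $Y$ and $Z$ that satisfy~\eqref{eq:omega} with $\omega=z_m(t)$.
The orbit $\mathcal O$ is now $z(t)$, so by~\eqref{eq:glue} the resulting point is within $6K\theta$ of $y_{ij}(t)$.
It lies in $\mathcal C$, because $|y_{ij}(t)|\leq R-1$, and hence in $Y\circ Z$.

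By (QE), each $Y\circ Z$ has complexity $r^{O(1)}$, but it need not be simple.
Replace it by the $r^{O(1)}$ sets of Lemma~\ref{lem:simplify}, intersected with $\mathcal C$.
The errors in (a) and (b) increase by at most $R2^{-r}\leq K\theta$. Intersecting with $\mathcal C$ does not affect (b), since $7K\theta\leq1$.
\end{proof}

\subsection{Paths}
A \emph{bracketing} of the path is an ordered binary tree whose leaves are the edges $1,\ldots,\ell$, in this order, and whose internal nodes have two children. Each node corresponds to a block.

\begin{prop}
\label{prop:path}
There is a number $D=r^{O(\log n)}$, depending only on $r$ and $n$, with the following property.
If the path has a bracketing in which leaf $k$ has depth $d_k\leq H$, then the function $V$ in~\eqref{eq:V} is uniformly within $\delta+\sum_k\delta_k$ of a piecewise polynomial with at most $\sum_kQ_kD^{d_k+2}$ pieces.
\end{prop}
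\begin{proof}
Start from Lemma~\ref{lem:base}, with the error increased to $R2^{-r}$, and apply Proposition~\ref{prop:merge} at each internal node.
A node of height $q\leq H$ receives a cover with $r^{O(q)}$ sets per interval and error $(7K)^qR2^{-r}$. By~\eqref{eq:r}, the condition on the error always holds.

Thus the number of sets per interval never exceeds $r^{O(\log n)}$. We can therefore choose $D=r^{O(\log n)}$, with $D\geq7$, so that at each node the number of intervals is at most $D$ times the sum of those of its children.
The block $[0,\ell]$ then has a cover with at most $\sum_kQ_kD^{d_k+1}$ intervals and with error $\theta=(7K)^HR2^{-r}$.

On an interval $J$ of this cover, define
\[
G(t)=\inf\bigl\{S\ \big|\ ((x,p),z',S)\in\textstyle\bigcup\Y_J,\ |x-t|\leq\theta\bigr\}.
\]
By (b), the set on the right is non-empty and $G(t)\leq\bar V(t)+\theta$.
Conversely, take a point $((x,p),z',S)$ as in the definition. By (a), it is within $\theta$ of the record of an orbit with initial state $(\bar x,\bar p)$, where $|\bar x-t|\leq2\theta$.
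By Lemma~\ref{lem:K}, the orbit with initial state $(t,\bar p)$ has cost at most $S+\theta+2K\theta$. Its first coordinates are feasible for the problem defining $\bar V(t)$.
Hence $|G-\bar V|\leq3K\theta$ on $J$.

By (QE), $G$ has complexity $r^{O(\log n)}$. Also, $|G|\leq R$ and $V$ is $\Lambda$-Lipschitz.
After enlarging $D$ if necessary, Lemmas~\ref{lem:order} and~\ref{lem:univariate} give an approximation of $V$ on $J$ with at most $D$ pieces and with error at most
\[
\sum_k\delta_k+\frac\delta2+3K\theta+R2^{-r}\leq\sum_k\delta_k+\delta,
\]
where we used~\eqref{eq:r}.
\end{proof}

\subsection{Trees}
We use the alphabetic codes of Gilbert and Moore~\cite{GM}: for positive weights $\nu_1,\ldots,\nu_\ell$ with sum $\nu$, there is a bracketing with $d_k\leq\log(\nu/\nu_k)+2$ for all $k$.

\begin{thrm}
\label{thm:size}
Let $\delta\in(0,1/n]$ and let $r=(L+\log(1/\delta))^{O(1)}$ be given by~\eqref{eq:r}. Every value function $V_e$ in~\eqref{eq:bellman} is uniformly within $n\delta$ of a piecewise polynomial of degree less than $r$ with $r^{O(\log^2n)}$ pieces.
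\end{thrm}
\begin{proof}
We prove by induction on $n_e$ that $V_e$ is within $n_e\delta$ of a piecewise polynomial with at most $n_eD^{5\log n_e+4}$ pieces.

Let $e_1=e$, and let $e_{k+1}$ be an edge $f\in\ch(e_k)$ with the largest $n_f$. Stop at an edge $e_\ell$ without children.
Let $\mathcal F_k$ consist of the edges of $\ch(e_k)$ that are not on this path, and set
\[
\varphi_k=\sum_{f\in\mathcal F_k}V_f,\qquad\nu_k=1+\sum_{f\in\mathcal F_k}n_f.
\]
Then $V_e$ is the function~\eqref{eq:V}, and $\sum_k\nu_k=n_e$.
For $f\in\mathcal F_k$ we have $n_f\leq\nu_k$ and $n_f\leq n_e/2$, so
\[
5\log n_f+4\leq\log\nu_k+4\log n_e.
\]
By the inductive hypothesis and common refinement, $\varphi_k$ meets the conditions of Section~\ref{sec:orbits} with
\[
\delta_k=(\nu_k-1)\delta,\qquad Q_k\leq\nu_kD^{\log\nu_k+4\log n_e}.
\]
This is also true when $\mathcal F_k$ is empty, which covers the base case.

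Apply Proposition~\ref{prop:path} with the Gilbert--Moore bracketing for the weights $\nu_k$. Its depths are integers not exceeding $\log n+2$, so they are at most $H$.
The error is $\delta+(n_e-\ell)\delta\leq n_e\delta$, and the number of pieces is at most
\[
\sum_k\nu_kD^{\log\nu_k+4\log n_e}\,D^{\log(n_e/\nu_k)+4}=n_eD^{5\log n_e+4}.\qedhere
\]
\end{proof}

\section{An adaptive dynamic programming algorithm}
\label{sec:dp}

Theorem~\ref{thm:size} does not say where the pieces are. The algorithm finds them by bisection.
Its error grows by a constant factor at each edge, which costs only $O(n)$ further digits of accuracy.

\subsection{Computing the value functions}
Set
\[
\tau=\frac{\varepsilon}{12(n+1)11^n},\qquad\sigma_k=11^{k-1}\tau,
\]
and apply Theorem~\ref{thm:size} with $\delta=\tau/n$. Then $r=L^{O(1)}$, and every $V_e$ is within $\tau$ of a piecewise polynomial with at most $N=L^{O(\log^2n)}$ pieces.

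Number the edges so that each one comes after its children. For the $k$-th edge $e$, the algorithm constructs a piecewise polynomial $P_e$ from the function
\[
G_e(a)=\inf_{b\in[0,1]}\Bigl\{\hat c_e(a,b)+\sum_{f\in\ch(e)}P_f(b)\Bigr\}.
\]
Starting from $I=[0,1]$, it processes closed dyadic intervals as follows.
\begin{enumerate}
\item Take $2r^2+1$ equally spaced nodes in $I$, including the endpoints. At each node, compute by bisection a dyadic value within $\sigma_k$ of $G_e$.
\item By linear programming, find a polynomial $q$ of degree less than $r$ that minimizes the largest deviation from these values.
\item Decide by (QE) whether $|q-G_e|\leq9\sigma_k$ on the whole of $I$. If so, accept $I$ and set $P_e=q$ on it. Otherwise, process the two halves of $I$.
\end{enumerate}
A common endpoint of two accepted intervals is assigned to either of them.

\begin{prop}
\label{prop:dp}
For the $k$-th edge $e$, the procedure examines $O(N\log(\Lambda/\tau))$ intervals and gives $|P_e-V_e|\leq10\sigma_k$. All the functions $P_e$ are computed in $L^{O(\log^2n)}$ bit operations.
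\end{prop}
\begin{proof}
We use induction on $k$. The inductive hypothesis gives
\[
|G_e-V_e|\leq\sum_{j<k}10\sigma_j=\sigma_k-\tau.
\]
Hence $|q-V_e|\leq10\sigma_k$ on every accepted interval.

We claim that $I$ is accepted whenever some polynomial $q^*$ of degree less than $r$ satisfies $|q^*-V_e|\leq\tau$ on $I$.
In that case $|q^*-G_e|\leq\sigma_k$ on $I$, so $q^*$ deviates from the computed values by at most $2\sigma_k$. The same is then true of $q$, and $|q-q^*|\leq4\sigma_k$ at the nodes.

Every point of $I$ is within $|I|/(4r^2)$ of a node, where $|I|$ is the length of $I$. Markov's inequality bounds the derivative of $q-q^*$ by $(2r^2/|I|)\max_I|q-q^*|$. Therefore
\[
\max_I|q-q^*|\leq4\sigma_k+\tfrac12\max_I|q-q^*|.
\]
Thus $|q-q^*|\leq8\sigma_k$ and $|q-G_e|\leq9\sigma_k$ on $I$, which proves the claim.

A rejected interval must therefore contain one of the at most $N+1$ endpoints of the pieces in Theorem~\ref{thm:size}. So at most $2N+2$ intervals of each length are rejected.
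Every interval of length at most $\tau/\Lambda$ is accepted, since a constant can serve as $q^*$. This bounds the number of intervals.

The nodes and the computed values have $L^{O(1)}$ bits, independently of the earlier steps. So do the coefficients of a basic optimal solution of each linear program.
The sum $\sum_{f\in\ch(e)}P_f$ can be formed explicitly, with a description of length $(NL)^{O(1)}$.
Every test in steps 1 and 3 is then a sentence of length $(NL)^{O(1)}$ in a bounded number of variables. By (QE), the total time is $(NL)^{O(1)}$.
\end{proof}

\subsection{Building the solution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma=11^n\tau$. We choose the coordinates of $x$ from the root downwards.
For an edge $e=(u,v)$ with $x_u$ already chosen, consider
\[
\Phi_v(b)=\hat c_e(x_u,b)+\sum_{f\in\ch(e)}V_f(b).
\]
At the root, $\Phi_v$ is the sum of the value functions of the edges that leave it. Each $\Phi_v$ is $n\Lambda$-Lipschitz.
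Replacing every $V_f$ by $P_f$ gives a known function $\tilde\Phi_v$ with $|\tilde\Phi_v-\Phi_v|\leq\sigma$.

By bisection and (QE), find a rational $\gamma$ with $\inf\tilde\Phi_v<\gamma\leq\inf\tilde\Phi_v+\sigma$.
In the same way, find a dyadic interval of length at most $\sigma/(n\Lambda)$ that contains a point where $\tilde\Phi_v\leq\gamma$. Let $x_v$ be its left endpoint.
Then $\Phi_v(x_v)\leq\min\Phi_v+4\sigma$. Summing over the vertices and using~\eqref{eq:bellman}, we obtain
\[
\hat c(x)\leq\min\hat c+4(n+1)\sigma\leq\OPT+\varepsilon/3.
\]
Finally, evaluate $\hat c(x)$ with error at most $\varepsilon/3$. If the result exceeds $U+2\varepsilon/3$, then $\OPT>U$, and we report this.
Otherwise $\hat c(x)\leq\min\{\OPT,U\}+\varepsilon$. In that case every term of $\hat c(x)$ is at most $U+1$, and Lemma~\ref{lem:lip} gives the required inequality.
The running time follows from Proposition~\ref{prop:dp} and (QE).
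\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Speed planning}
For Problem~\eqref{eq:speed}, let $X_i$ be the set of pairs allowed on step $i$:
\[
X_i=\{(a,b)\in[\wmin_i,\wmax_i]\times[\wmin_{i+1},\wmax_{i+1}]\mid A_i^-(a)\leq b\leq A_i^+(a)\}.
\]
The cost of the step is $T_i(a,b)=h\lambda E_i(a,b)+h/\sqrt{2a}$, without the second term if $i=0$.
The input consists of the numerical data, formulas for the graphs of $A_i^\pm$ and $E_i$, and the numbers $U$ and $\varepsilon$. As before, $L$ is its bit length, and $\OPT$ now denotes the optimal value of~\eqref{eq:speed}.

\begin{cor}
\label{cor:speed}
Let Assumption~\ref{ass:main} hold. In time $L^{O(\log^2n)}$ one can either establish that $\OPT>U$ or compute a rational profile $w$ for which there are pairs $(a_i,b_i)\in X_i$ with
\[
|(a_i,b_i)-(w_i,w_{i+1})|\leq\varepsilon,\qquad\sum_iT_i(a_i,b_i)\leq\min\{\OPT,U\}+\varepsilon.
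\]
Suppose in addition that $A_i^\pm$ and $E_i$ are Lipschitz with a constant given in the input, as in the model of~\cite{CLL}.
Then one can require that $w$ itself violates each inequality defining the sets $X_i$ by at most $\varepsilon$, and that its cost is at most $\min\{\OPT,U\}+\varepsilon$.
\end{cor}
\begin{proof}
Let $(a,b),(a',b')\in X_i$ with $a<a'$ and $b>b'$. Then
\[
A_i^-(a)\leq A_i^-(a')\leq b'<b\leq A_i^+(a)\leq A_i^+(a'),
\]
so $(a,b')$ and $(a',b)$ belong to $X_i$. Thus $X_i$ is a closed lattice, as in~\cite[Proposition 3.1]{CLL}.
The function equal to $T_i$ on $X_i$ and to $+\infty$ elsewhere is therefore submodular and lower semicontinuous.

By (QE) and the standard bound on roots of polynomials, we can compute in polynomial time its epigraph and an integer upper bound on $h\lambda|E_i|$.
Add this bound to the cost, shift $U$ accordingly, and rescale $[0,\bar w]$ to $[0,1]$. Theorem~\ref{thm:main}, with tolerance $\varepsilon/\max\{1,\bar w\}$, gives the first statement.

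For the second statement, run the algorithm with a smaller tolerance $\varepsilon'$.
The bound on the total cost gives $h/\sqrt{2a_i}\leq2^{L^{O(1)}}$, and hence $a_i\geq2^{-L^{O(1)}}$ for $i\geq1$, independently of $\varepsilon'$.
So $T_i$ is $2^{L^{O(1)}}$-Lipschitz within distance $2^{-L^{O(1)}}$ of $(a_i,b_i)$. The same Lipschitz bound holds for $A_i^\pm$.
A tolerance $\varepsilon'$ with $L^{O(1)}$ bits therefore suffices.
\end{proof}

\begin{rem}
The same proof applies under uncertainty. Suppose that speed limits, adhesion or the route itself are revealed along a scenario tree with $n$ edges, and that the data of a step become known when the vehicle enters it.
If each step satisfies Assumption~\ref{ass:main}, then weighting its cost by its positive rational probability turns the minimization of expected cost into an instance of~\eqref{eq:tree}.
\end{rem}

\subsection{Polynomial optimization on forests}
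The interaction graph of a polynomial joins two variables when they occur in a common monomial.

\begin{cor}
\label{cor:poly}
Let $p$ be a rational polynomial in $n\geq3$ variables whose interaction graph is a forest. Suppose that $p$ is submodular on $[0,1]^n$, or that every monomial containing two variables is bilinear.
Then a rational $x\in[0,1]^n$ with $p(x)\leq\min_{[0,1]^n}p+\varepsilon$ can be computed in time $L^{O(\log^2n)}$, where $L$ is the bit length of $p$ and $\varepsilon$, with degrees written in unary.
\end{cor}
\begin{proof}
In the bilinear case, move away from the root of each component and substitute $1-x_v$ for $x_v$ whenever the coefficient linking $v$ to its parent is positive. This makes $p$ submodular.

In both cases, each monomial contains at most two variables. Connect the forest by edges of zero cost, and assign each remaining univariate or constant term to a suitable edge.
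The mixed derivative of the polynomial on an edge equals the corresponding mixed derivative of $p$, so each edge cost is submodular.

The coefficients give bounds of polynomial bit length on the edge costs and on their Lipschitz constants.
Shift the costs to make them non-negative, let $U$ bound their sum, and apply Theorem~\ref{thm:main} with a sufficiently small tolerance of polynomial bit length.
\end{proof}

\section{Conclusions}
\label{sec:concl}
Discretized time--energy speed planning with semialgebraic data can be solved globally, up to an exponentially small tolerance and in quasi-polynomial time, whenever its transitions are monotone and its step costs are submodular.
No convex reformulation is needed. The proof uses that the first-order conditions define invertible maps of the plane and that optimal solutions do not cross.

Several questions remain. We do not know whether the exponent $\log^2n$ can be reduced. One factor $\log n$ is the depth of the recursion, and the other comes from the number of sets per interval in Proposition~\ref{prop:merge}.
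Our argument does not cover a cycle, as in a closed lap whose equal initial and final speeds are free, or a constraint on the total travel time.
Finally, quantifier elimination is used by the algorithm only for problems in a bounded number of variables. It would be interesting to test a version in which these steps are carried out by interval methods.

\appendix
\section{Proofs of the lemmas on semialgebraic sets}
\label{app}

We use the following form of the Yomdin--Gromov algebraic lemma.

\begin{thrm}[{Binyamini and Novikov~\cite[Theorem 1]{BN}}]
\label{thm:BN}
Let $X\subset[0,1]^5$ have dimension $d$ and be defined by polynomial equations and strict inequalities whose degrees sum to at most $\kappa$, where $\kappa\geq2$.
For every $r\geq1$, the set $X$ is covered by the images of $\kappa^{O(1)}r^d$ maps $\phi:(0,1)^d\to X$ of class $C^r$ such that $|\partial^\alpha\phi|\leq\alpha!$ for all multi-indices $\alpha$ of order at most $r$.
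\end{thrm}

\begin{proof}[Proof of Lemma~\ref{lem:simplify}]
Rescale $[-R,R]^5$ to $[0,1]^5$. In fixed dimension, the polynomials that define $X$ realize only $\kappa^{O(1)}$ sign vectors~\cite{BPR}.
Apply Theorem~\ref{thm:BN} to each of the corresponding subsets of $X$. This gives $(\kappa r)^{O(1)}$ maps.

Divide the domain of each map into at most $10^5$ cubes of side $1/10$. On each cube, replace the map by its Taylor polynomial of degree $r-1$ at the center.
There are at most $5^r$ multi-indices of order $r$, so the remainder is at most $5^r20^{-r}=4^{-r}$.
In the original scale, the error is at most $2R\,4^{-r}\leq R2^{-r}$.

The required sets are the images of the cubes under these polynomial maps. By (QE), each has complexity $r^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlay}]
Take a cylindrical algebraic decomposition of $\R^2$ adapted to all the defining polynomials~\cite[Chapters 5 and 11]{BPR}. Their degrees sum to at most $2\Delta\kappa$.
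The induced partition of the first axis has $(\Delta\kappa)^{O(1)}$ intervals.

Above one such interval $I$, the cells are the graphs of the real roots of those polynomials that do not vanish identically on the fibers, together with the bands that these graphs delimit.
There are at most $2\Delta\kappa$ graphs, and hence at most $4\Delta\kappa+1$ cells.
Each cell is either contained in, or disjoint from, each given set.
For every cell contained in $\bigcup\mathcal P\cap\bigcup\mathcal P'$, select one member of each family that contains it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:univariate}]
The graph of $G$ has empty interior, so it lies in the union of the zero sets of its defining polynomials.
By cylindrical decomposition, we can remove $\kappa^{O(1)}$ points from $J$ so that the following holds on each remaining open interval: $G$ is analytic, and $q(x,G(x))=0$ and $q_y(x,G(x))\neq0$ for some irreducible polynomial $q$ of degree at most $\kappa$.

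Implicit differentiation gives
\[
G^{(k)}=\frac{q_k(x,G)}{q_y(x,G)^{2k-1}},\qquad\deg q_k\leq2k\kappa.
\]
If $q$ divides $q_k$, then $G^{(k)}$ vanishes identically on the interval. Otherwise it has at most $2k\kappa^2$ zeros there, by B\'ezout's theorem.
After removing the isolated zeros of $G^{(r)}$ and $G^{(r+1)}$, we have $(\kappa r)^{O(1)}$ open intervals on each of which $|G^{(r)}|$ is monotone.

Fix one of these intervals, and let $x$ be at distance greater than $d$ from its endpoints.
On one of $[x-d,x]$ and $[x,x+d]$ we have $|G^{(r)}|\geq|G^{(r)}(x)|$.
On that segment, the $r$-th finite difference of $G$ with step $d/r$ equals $(d/r)^rG^{(r)}(\xi)$ for some $\xi$. Its absolute value is at most $2^rR$. Therefore
\[
\frac{|G^{(r)}(x)|}{r!}\leq R\Bigl(\frac{2\mathrm e}{d}\Bigr)^r.
\]
Since $2\mathrm e/11<1/2$, on any interval of such points with length at most $d/11$, a Taylor polynomial of degree $r-1$ approximates $G$ within $R2^{-r}$.

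The points whose distance from the nearer endpoint lies in $(d,2d]$ can be divided into at most $22$ such intervals.
Taking $d=2^{-r},2^{1-r},\ldots,2^{-1}$, we cover with $O(r)$ pieces all points at distance greater than $2^{-r}$ from the endpoints. There the error with respect to $W$ is at most $\theta+R2^{-r}$.

On the two remaining end pieces, and at each removed point, use a constant equal to a value of $W$ on that piece. The error is at most $R2^{-r}$, because $W$ is $R$-Lipschitz.
\end{proof}

\end{document}
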